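# Convergence Criteria for the Steepest-Descent Ishikawa Method with Arbitrary Inner Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the method
$$x_{k+1}=(I-t_kF)\big[(1-\beta_k)x_k+\beta_kT((1-\alpha_k)x_k+\alpha_kTx_k)\big],$$
where $t_k\to0$ and $\sum t_k=\infty$. The mapping $T$ is nonexpansive on the whole space and has a fixed point, and $F$ is uniformly continuous and strongly accretive. The space is uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. For $\limsup\beta_k<1$ and arbitrary $\alpha_k\in[0,1]$, we give a necessary and sufficient condition for strong convergence on all such problems: the sums of $t_k$ must tend to zero over remote intervals on which the sum of $\beta_k(1-\alpha_k)$ is at most one. This strengthens a theorem of Buong, Anh and Binh, who require $\alpha_k\to0$ and $\inf\beta_k>0$. If the space is also uniformly convex, we characterize, for arbitrary $\alpha_k,\beta_k\in[0,1]$, convergence that persists when each $t_k$ is reduced by a factor of at most three.

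*Keywords:* nonexpansive mapping, variational inequality, Ishikawa iteration, steepest descent.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with a uniformly Gâteaux differentiable norm, and $j:E\to E^*$ is its normalized duality mapping. Let $T:E\to E$ be nonexpansive. Let $F:E\to E$ be $\eta$-strongly accretive, that is, $\langle Fx-Fy,j(x-y)\rangle\ge\eta\|x-y\|^2$ with $\eta>0$. We look for
$$p_*\in\operatorname{Fix}(T)\quad\text{with}\quad\langle Fp_*,j(p_*-p)\rangle\le0\quad\text{for all }p\in\operatorname{Fix}(T).\tag{1}$$
Inserting the step of Ishikawa [10],
$$S_k=(1-\beta_k)I+\beta_kT\big((1-\alpha_k)I+\alpha_kT\big),\qquad\alpha_k,\beta_k\in[0,1],\tag{2}$$
into the hybrid steepest-descent method of Yamada [20] gives
$$x_{k+1}=(I-t_kF)S_kx_k,\qquad k\ge1.\tag{3}$$
For $Fx=x-u$ this is an iteration of Halpern type [9]. The step sizes always satisfy

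**(t)** $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

For Halpern's form with $\alpha_k=0$ and constant $\beta_k\in(0,1)$, Chidume and Chidume [5] and Suzuki [16] showed that no further condition on $t_k$ is needed. Buong, Quynh and Thuy [4] treated the steepest-descent form with $\alpha_k=0$. For the two-stage step, Qin, Su and Shang [14] used parameters of bounded variation, and Li [11] assumed $\alpha_{k+1}-\alpha_k\to0$, among other conditions.

Buong, Anh and Binh [3, Theorem 2.1] proved that (3) converges to $p_*$ in the spaces listed in (H) below. They assume that
$$0<a\le\beta_k\le b<1,\qquad\alpha_k\to0,$$
and that $F$ is also $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$.

Aoyama and Toyoda [1] proved convergence of the Halpern and viscosity forms for strongly nonexpansive sequences $\{S_k\}$ whose approximate fixed points are approximate fixed points of $T$. In uniformly convex spaces, this covers $a\le\beta_k\le b$ with $\limsup\alpha_k<1$. Without uniform convexity, Bravo, Cominetti and Pavez-Signé [2] obtained asymptotic regularity of the plain Ishikawa iteration under conditions that include $\alpha_k\to0$ and $\sum\alpha_k\beta_k<\infty$.

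In this paper we find the exact condition on the three sequences when $\limsup\beta_k<1$. Our hypothesis on the problem is the following.

**(H)** $E$ is uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. The mapping $T:E\to E$ is nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. The mapping $F:E\to E$ is uniformly continuous and $\eta$-strongly accretive.

For a sequence $a_k\in[0,1]$, put $a[m,n)=\sum_{k=m}^{n-1}a_k$. We write $t\ll a$ if
$$\lim_{m\to\infty}\ \sup\{t[m,n):\ n\ge m,\ a[m,n)\le1\}=0.$$
By splitting intervals, the bound $1$ can be replaced by any larger constant. Under (t), the relation $t\ll a$ implies $\sum a_k=\infty$. It holds, for example, when $t_k=o(a_k)$. Set
$$c_k=\beta_k(1-\alpha_k),\qquad\sigma_k=c_k(1-c_k).$$

We prove that, if $\limsup\beta_k<1$, method (3) converges for all problems satisfying (H) exactly when $t\ll c$. If $E$ is also uniformly convex, then $t\ll\sigma$ is sufficient for all $\alpha_k,\beta_k\in[0,1]$. The latter condition is necessary if convergence is to hold for all step sizes between $t_k/3$ and $t_k$.

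Two difficulties arise. First, when $\alpha_k$ oscillates, $S_{k+1}$ is not close to $S_k$, and the comparison of successive steps used in [3] is unavailable. We work instead with weak limits of the functionals $j(x_k-p_*)$. Second, when $\alpha_k$ is near $1$, the mapping $S_k$ is nearly an averaging step for $T^2$, which may have more fixed points than $T$. We handle this with a Lyapunov function built from a suitable two-cycle of $T$. The idea of examining stretches on which the distance to $p_*$ hardly decreases is familiar from Maingé [12].

We recall some standard facts. For $x,y\in E$,
$$\|x\|^2+2\langle y,jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{4}$$
For each $y$, the function $x\mapsto\langle y,jx\rangle$ is uniformly continuous on bounded sets. Hence, if $y_i\to y$ and $z_i\to z$, then
$$\langle y_i,j(x-z_i)\rangle\to\langle y,j(x-z)\rangle\quad\text{uniformly for $x$ in bounded sets.}\tag{5}$$
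Uniformly smooth spaces are reflexive, and their nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings [8]. A continuous strongly accretive mapping of a Banach space into itself is surjective [7, Theorem 13.1].

The first lemma is a version of the theorems of Reich [15] and Takahashi and Ueda [17]. We include their argument because we shall apply it to two different pairs of mappings.

**Lemma 1.1.** *Let $E$ be as in (H), and let $S$ be nonexpansive on $E$ with $\operatorname{Fix}(S)\neq\emptyset$. Let $G:E\to E$ be continuous, $\eta$-strongly accretive and bounded on bounded sets. There is exactly one $q\in\operatorname{Fix}(S)$ with $\langle Gq,j(q-p)\rangle\le0$ for all $p\in\operatorname{Fix}(S)$. Moreover:*

*(i) there are $s_i>0$ and $z_i\to q$ with $z_i-Sz_i=-s_iGz_i$;*

*(ii) for each bounded set $B$ and each $\varepsilon>0$, there is $\delta>0$ such that $\langle Gq,j(q-x)\rangle\le\varepsilon$ whenever $x\in B$ and $\|x-Sx\|\le\delta$.*

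*Proof.* Let $z_i$ be the zero of $I-S+s_iG$, where $s_i=1/i$. Since $I-S$ is accretive,
$$\langle Gz_i,j(z_i-x)\rangle\le s_i^{-1}\|x-Sx\|\,\|z_i-x\|\qquad(x\in E).\tag{6}$$
For $p\in\operatorname{Fix}(S)$, this gives
$$\eta\|z_i-p\|^2\le-\langle Gp,j(z_i-p)\rangle.\tag{7}$$
Thus $\{z_i\}$ is bounded and $z_i-Sz_i\to0$.

Put $\Phi(x)=\lim_i\|z_i-x\|^2$, with limits taken along a free ultrafilter. The minimizers of $\Phi$ form a nonempty bounded closed convex set, which is $S$-invariant because $\Phi(Sx)\le\Phi(x)$. This set contains a fixed point $q$ of $S$. In the uniformly smooth case, use the fixed point property. In the strictly convex case, take its unique point nearest to a given fixed point of $S$.

For $h>0$, the inequality $\Phi(q-hGq)\ge\Phi(q)$ and (4) give $\lim_i\langle Gq,j(z_i-q+hGq)\rangle\ge0$. Letting $h\to0$ and using (7), we obtain $\Phi(q)=0$. Passing to a subsequence proves (i).

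Now (5) and (6), with one sufficiently large $i$, give (ii). The variational inequality follows from (ii), and uniqueness follows from strong accretivity. □

**Lemma 1.2** (Cominetti, Soto and Vaisman [6]). *Let $S$ be a nonexpansive self-mapping of a bounded closed convex subset $B$ of a normed space. If $v_m\in B$ and $v_{k+1}=(1-\beta_k)v_k+\beta_kSv_k$ with $\beta_k\in[0,1]$, then*
$$\|v_n-Sv_n\|\le\operatorname{diam}(B)\Big(\pi\sum_{k=m}^{n-1}\beta_k(1-\beta_k)\Big)^{-1/2}.$$

**Lemma 1.3** (Xu [19]). *Let $E$ be uniformly convex and $R>0$. There is a continuous, strictly increasing, convex function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that*
$$\|(1-\lambda)x+\lambda y\|^2\le(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\psi(\|x-y\|)$$
*whenever $\|x\|,\|y\|\le R$ and $\lambda\in[0,1]$.*

Uniform continuity gives a constant $L_0$ with $\|Fx-Fy\|\le L_0(1+\|x-y\|)$. So, under (H), Lemma 1.1 applies to $(T,F)$, and (1) has a unique solution. After a translation, **we assume in all proofs that $p_*=0$**. In particular, $T0=0$. We write
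$$u=-F0,\qquad g(x)=\langle u,jx\rangle,\qquad g^+=\max\{g,0\}.$$

**Lemma 1.4.** *Assume (H) and (t). Let $x_{k+1}=\tilde x_k-t_kF\tilde x_k$, where $\|\tilde x_k\|\le\|x_k\|$. Then $\{x_k\}$ is bounded. It converges to $0$ if*
$$\lim_{m\to\infty}\ \sup\Big\{\sum_{k=m}^{n-1}t_kg^+(x_{k+1}):\ t[m,n)\le2\Big\}=0.\tag{8}$$

*Proof.* Put $u_k=u+Fx_{k+1}-F\tilde x_k$. Then $\|u_k\|\le L_1(1+t_k\|x_k\|)$ for some constant $L_1$, and
$$x_{k+1}+t_k(Fx_{k+1}-F0)=\tilde x_k+t_ku_k.$$
Pairing with $jx_{k+1}$ gives
$$(1+\eta t_k)\|x_{k+1}\|^2\le\|x_k\|\,\|x_{k+1}\|+t_k\langle u_k,jx_{k+1}\rangle.$$
Once $t_kL_1\le\eta/2$, it follows that $\|x_{k+1}\|\le\max\{\|x_k\|,2L_1/\eta\}$. Hence the sequence is bounded, and $u_k\to u$ by uniform continuity. Consequently,
$$(1+2\eta t_k)\|x_{k+1}\|^2\le\|x_k\|^2+2t_kg^+(x_{k+1})+o(t_k).$$
For large $n$, choose $m$ with $1\le t[m,n)\le2$. Then $m\to\infty$ as $n\to\infty$, and (8) yields $\|x_n\|^2\le\|x_m\|^2/(1+2\eta)+o(1)$. Thus $\limsup\|x_n\|=0$. □

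Section 2 contains the convergence theorems. Section 3 illustrates the criterion on examples that can be solved exactly.

## 2. Main results

By the *test problem* we mean $E=\mathbb R$, $Tx=-x$, $Fx=x-1$. Its solution is $0$, and (3) becomes
$$x_{k+1}=(1-t_k)(1-2c_k)x_k+t_k.\tag{9}$$

**Theorem 2.1.** *Let (t) hold, let $\alpha_k,\beta_k\in[0,1]$, and suppose that $\limsup\beta_k<1$. The following statements are equivalent.*

*(a) For all $E,T,F$ satisfying (H) and all $x_1\in E$, the sequence (3) converges strongly to the solution of (1).*

*(b) For some $x_1\in\mathbb R$, the sequence (9) tends to $0$.*

*(c) $t\ll c$, where $c_k=\beta_k(1-\alpha_k)$.*

The proof rests on two lemmas, in which (H) is assumed. Let $B$ be the closed ball of radius $R$ about $0$. An *orbit* is a finite sequence $v_m,\dots,v_n$ in $B$ with $v_{k+1}=S_kv_k$. We put $y_k=(1-\alpha_k)v_k+\alpha_kTv_k$, so that
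$$\|Ty_k\|\le\|y_k\|\le\|v_k\|,\qquad\|v_{k+1}\|\le\|v_k\|.$$
The *loss* of the orbit is $\|v_m\|^2-\|v_n\|^2$. Consider the following property.

**(A)** For all $R,\varepsilon>0$ there are $K,\delta>0$ such that every orbit with $\sigma[m,n)\ge K$ and loss at most $\delta$ satisfies
$$g(v_n)\le\varepsilon\quad\text{or}\quad\|v_n-T^2v_n\|\le\varepsilon.$$

**Lemma 2.2.** *If $\beta_k\le b<1$ for all $k$, then (A) holds. If also $\alpha_k\le\bar a<1$ for all $k$, then (A) holds with the conclusion $g(v_n)\le\varepsilon$.*

*Proof.* Suppose that one of the assertions fails for some $R,\varepsilon$. Then for each $l\ge1$ there is an orbit with
$$\beta[m,n)\ge\sigma[m,n)\ge l,\qquad\|v_m\|^2-\|v_n\|^2\le1/l,\qquad g(v_n)>\varepsilon.$$
For the first assertion we also have $\|v_n-T^2v_n\|>\varepsilon$.

We suppress the index $l$ and take limits in $l$ along a fixed free ultrafilter. For a bounded sequence $a=(a_l)$, let $a^*\in E^*$ be the weak limit of $ja_l$. Adding a null sequence to $a$ does not change $a^*$. Put
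$$r=\lim\|v_n\|,\qquad f=v_n^*.$$
Then $\langle u,f\rangle\ge\varepsilon$.

*Step 1: the functionals are nearly constant at the end of the orbit.* We use the Bregman distance
$$D(x,y)=\|x\|^2-2\langle x,jy\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
If $y=\sum\lambda_ia_i$ is a convex combination, then
$$\sum\lambda_iD(a_i,y)=\sum\lambda_i\|a_i\|^2-\|y\|^2.\tag{10}$$
Moreover, for bounded sequences $a$ and $\hat a$,
$$\lim D(a,\hat a)=0\quad\Longrightarrow\quad\lim\|a\|=\lim\|\hat a\|\ \text{ and }\ a^*=\hat a^*.\tag{11}$$
Indeed, for $\xi\in E$ and $h>0$, inequality (4) gives
$$0\le D(a+h\xi,\hat a)\le D(a,\hat a)+2h\langle\xi,j(a+h\xi)-j\hat a\rangle.$$
Take the limit in $l$, divide by $h$, and let $h\to0$. This gives $\langle\xi,a^*-\hat a^*\rangle\ge0$ for every $\xi$, and (11) follows.

Fix $\Lambda>0$. For $l\ge\Lambda$, let $J_\Lambda=[m',n)$, where $m'$ is the largest index with $\beta[m',n)\ge\Lambda$. Then $\beta[m',n)\le\Lambda+1$, so
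$$\prod_{i\in J_\Lambda}(1-\beta_i)\ge\theta:=e^{-(\Lambda+1)/(1-b)}.$$
For $k\in J_\Lambda$, the point $v_n$ is a convex combination of $v_k$ and the points $Ty_i$, $k\le i<n$. Their coefficients are at least $\theta$ and $\theta\beta_i$, respectively, and their norms are at most $\|v_m\|$. By (10),
$$D(v_k,v_n)+\sum_{i=k}^{n-1}\beta_iD(Ty_i,v_n)\le\frac1{\theta l}.\tag{12}$$
Call $k$ *good* if $D(Ty_k,v_n)\le l^{-1/2}$. By (12), the sum of $\beta_k$ over the remaining indices of $J_\Lambda$ tends to $0$.

A *selection* is a choice of a good index $k\in J_\Lambda$ for all large $l$, with $\Lambda$ fixed. For every selection, (11) and (12) give
$$v_k^*=(Ty_k)^*=f,\qquad\lim\|v_k\|=\lim\|y_k\|=\lim\|Ty_k\|=r.\tag{13}$$
We claim that
$$\lim\alpha_k<1\quad\Longrightarrow\quad(Tv_k)^*=f\ \text{ and }\ \lim\|Tv_k\|=r.\tag{14}$$
If $\lim\alpha_k=0$, this follows from $Tv_k-Ty_k\to0$. If $0<\lim\alpha_k<1$, then (10) gives
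$$(1-\alpha_k)D(v_k,y_k)+\alpha_kD(Tv_k,y_k)\le\|v_k\|^2-\|y_k\|^2\to0,$$
and (11) applies to both terms.

*Step 2: some selection has $\lim\alpha_k<1$.* This is immediate for the second assertion. For the first, define
$$v'_{m'}=v_{m'},\qquad v'_{k+1}=(1-\beta_k)v_k'+\beta_kT^2v_k'.$$
Since $\beta_k\|Ty_k-T^2v_k\|\le c_k\|v_k-Tv_k\|\le2Rc_k$, induction gives $\|v_n-v'_n\|\le2R\,c[m',n)$. Lemma 1.2, applied to $T^2$, yields
$$\varepsilon<\|v_n-T^2v_n\|\le\frac{2R}{\sqrt{\pi(1-b)\Lambda}}+4R\,c[m',n).$$
Fix $\Lambda$ so that the first term is at most $\varepsilon/2$. For large $l$, the sum of $c_k$ over the good indices of $J_\Lambda$ is then at least $\varepsilon/(16R)$. Hence some good index satisfies
$$1-\alpha_k\ge\frac{\varepsilon}{16R(\Lambda+1)}.$$
By (13) and (14), we obtain a bounded sequence $a$ with
$$\lim\|Ta\|=\lim\|a\|,\qquad a^*=(Ta)^*=f.\tag{15}$$

*Step 3: $(Tv_k)^*=f$ for every selection.* For each $\xi\in E$, fix a weak cluster point $\xi'$ of $T(h\xi)/h$ as $h\downarrow0$. Then $\|\xi'\|\le\|\xi\|$.

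Let $x$ be any bounded sequence with $\lim\|Tx\|=\lim\|x\|$. By (4),
$$\|Tx\|^2-2\langle T(h\xi),jTx\rangle\le\|Tx-T(h\xi)\|^2\le\|x-h\xi\|^2\le\|x\|^2-2h\langle\xi,j(x-h\xi)\rangle.$$
Taking the limit in $l$, dividing by $h$, and letting $h\downarrow0$ along a suitable sequence, we get
$$\langle\xi',(Tx)^*\rangle\ge\langle\xi,x^*\rangle.\tag{16}$$
Since $\xi$ is arbitrary, this also shows that $\|(Tx)^*\|\ge\|x^*\|$.

By reflexivity, choose $\xi$ with $j\xi=f$. From (15) and (16), $\langle\xi',f\rangle\ge\|f\|^2$. As $\|\xi'\|\le\|f\|$, smoothness gives $j\xi'=f$.

In view of (14), it remains to consider a selection with $\lim\alpha_k=1$. Here $T^2v_k-Ty_k\to0$. Thus $(T^2v_k)^*=f$, and the norms of $v_k$, $Tv_k$ and $T^2v_k$ all tend to $r$. Applying (16) and its consequence to $v_k$ and to $Tv_k$, respectively, gives
$$\langle\xi',(Tv_k)^*\rangle\ge\|f\|^2,\qquad\|(Tv_k)^*\|\le\|(T^2v_k)^*\|=\|f\|.$$
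Therefore $(Tv_k)^*=j\xi'=f$.

*Step 4: contradiction.* By Lemma 1.1(i) and (5), there are $z\in E$ and $s>0$ with $z-Tz=-sFz$ such that
$$g_z(x):=\langle-Fz,j(x-z)\rangle\ge g(x)-\varepsilon/2\qquad(x\in B).$$
They do not depend on $\Lambda$ or $l$. By (4),
$$\|Tx-z\|^2+2s\,g_z(Tx)\le\|Tx-Tz\|^2\le\|x-z\|^2.$$
Use this for $x=y_k$ and $x=v_k$, together with convexity of the squared norm. We obtain
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2-2s\beta_k\big(g_z(Ty_k)+\alpha_kg_z(Tv_k)\big).$$
Summation gives
$$2s\sum_{k\in J_\Lambda}\beta_k\big(g_z(Ty_k)+\alpha_kg_z(Tv_k)\big)\le(R+\|z\|)^2.\tag{17}$$

By (13) and Step 3, both $g(Ty_k)$ and $g(Tv_k)$ tend to $\langle u,f\rangle\ge\varepsilon$ along every selection. Selecting an index of largest deviation shows that this convergence is uniform over the good indices of $J_\Lambda$. The other indices contribute $o(1)$ to (17). Hence $s\varepsilon\Lambda\le(R+\|z\|)^2$ for every $\Lambda$, which is impossible. □

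**Lemma 2.3.** *Assume (t), (A) and $t\ll\sigma$. Then the sequence (3) converges strongly to $p_*$.*

*Proof.* By Lemma 1.4, the sequence lies in some ball $B$ as above, and it suffices to verify (8). Fix $\varepsilon>0$.

*Step 1: a two-cycle of $T$.* For $\lambda>0$, apply Lemma 1.1 to
$$S=T^2,\qquad G=F+\lambda^{-1}(I-T),$$
and call the resulting point $w=w_\lambda$. Both $0$ and $Tw$ belong to $\operatorname{Fix}(T^2)$. Testing the variational inequality at these two points gives
$$\langle Fw,jw\rangle\le0,\qquad\|w-Tw\|\le\lambda\|Fw\|.$$
The first inequality implies $\eta\|w\|^2\le g(w)$. Thus the points $w_\lambda$ are bounded, and $w_\lambda-Tw_\lambda\to0$ as $\lambda\to0$. Lemma 1.1(ii) for $(T,F)$ gives $\limsup_{\lambda\to0}g(w_\lambda)\le0$. Hence $w_\lambda\to0$.

By (5), we can fix $\lambda$ so that $g(x)\le\langle-Fw,j(x-w)\rangle+\varepsilon$ on $B$. Put
$$P(x)=\|x-w\|^2,\qquad Q(x)=\|x-Tw\|^2.$$
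By Lemma 1.1(ii) for $(T^2,G)$ and by (4), there is $\varepsilon'\in(0,\varepsilon]$ such that
$$g(x)\le2\varepsilon+\frac{\langle w-Tw,j(x-w)\rangle}{\lambda}\le2\varepsilon+\frac{Q(x)-P(x)}{2\lambda}\tag{18}$$
whenever $x\in B$ and $\|x-T^2x\|\le\varepsilon'$.

*Step 2: a Lyapunov function.* Since $T$ interchanges $w$ and $Tw$, we have $P(Tx)\le Q(x)$ and $Q(Tx)\le P(x)$. Convexity then gives
$$P(S_kx)\le(1-c_k)P(x)+c_kQ(x),\qquad Q(S_kx)\le(1-c_k)Q(x)+c_kP(x).\tag{19}$$
Set $V(x)=\|x\|^2+P(x)+Q(x)$. Neither $\|\cdot\|^2$ nor $P+Q$ increases under $S_k$. The two nonnegative defects in (19) therefore add up to at most $V(x)-V(S_kx)$, and
$$|Q-P|(S_kx)\le|1-2c_k|\,|Q-P|(x)+V(x)-V(S_kx).$$
Since $|1-2c_k|=\sqrt{1-4\sigma_k}\le e^{-2\sigma_k}$, every orbit satisfies
$$|Q-P|(v_n)\le e^{-2\sigma[m,n)}\sup_B|Q-P|+V(v_m)-V(v_n).\tag{20}$$

Take $K,\delta$ from (A) for $\varepsilon'$. Increase $K$ and decrease $\delta$ so that $e^{-2K}\sup_B|Q-P|\le\lambda\varepsilon$ and $\delta\le\lambda\varepsilon$. The loss of an orbit is at most $V(v_m)-V(v_n)$. Thus (A), (18) and (20) show that
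$$\sigma[m,n)\ge K\ \text{ and }\ V(v_m)-V(v_n)\le\delta\quad\Longrightarrow\quad g(v_n)\le3\varepsilon.\tag{21}$$

*Step 3: counting exceptional blocks.* Let $M=\sup_B\|F\|$, and let $L$ be a Lipschitz constant of $V$ on $B$. The sequence
$$U_k=V(x_k)-LM\,t[1,k)$$
is nonincreasing. Partition the indices into blocks $[n_l,n_{l+1})$ with $K\le\sigma[n_l,n_{l+1})\le K+1$. Since $t\ll\sigma$, we have $\tau_l:=t[n_l,n_{l+1})\to0$. Call block $l\ge2$ *exceptional* if $U_{n_{l-1}}-U_{n_{l+1}}>\delta$.

Let $k$ belong to a nonexceptional block $l$. Put $m=n_{l-1}$ and $n=k+1$, and consider the orbit starting from $v_m=x_m$. Nonexpansiveness gives
$$\|v_n-x_n\|\le M\,t[m,n)\le M(\tau_{l-1}+\tau_l).$$
Hence $V(v_m)-V(v_n)\le U_m-U_n\le\delta$. By (21) and uniform continuity of $g$ on $B$, we get $g(x_{k+1})\le4\varepsilon$ when $l$ is large.

Now let $[m,n)$ be any interval with $m\ge n_2$ and $t[m,n)\le2$, and suppose that it meets the blocks $l_1,\dots,l_2$. Then
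$$\sum_{l=l_1}^{l_2}(U_{n_{l-1}}-U_{n_{l+1}})\le2(U_{n_{l_1-1}}-U_{n_{l_2+1}})\le2\sup_BV+2LM\big(2+3\sup_l\tau_l\big).$$
So it meets at most $N$ exceptional blocks, where $N$ does not depend on the interval. For large $m$, it follows that
$$\sum_{k=m}^{n-1}t_kg^+(x_{k+1})\le8\varepsilon+NR\|u\|\sup_{l\ge l_1}\tau_l.$$
Letting $m\to\infty$ and then $\varepsilon\to0$ proves (8). □

*Proof of Theorem 2.1.* Clearly (a) implies (b).

Assume (b), and put $\epsilon_m=\sup_{k\ge m}|x_k|$, so that $\epsilon_m\to0$. By (9),
$$t_k=x_{k+1}-x_k+\big(2c_k+t_k(1-2c_k)\big)x_k.$$
Therefore $t[m,n)\le\epsilon_m\big(2+2c[m,n)+t[m,n)\big)$, which gives (c).

Assume (c). After discarding finitely many steps, we have $\beta_k\le b<1$. Then $\sigma_k\ge(1-b)c_k$, so $t\ll\sigma$. Lemmas 2.2 and 2.3 give (a). □

**Remarks.**

1. Strictly pseudocontractive mappings are Lipschitz continuous, so Theorem 2.1 contains [3, Theorem 2.1]. For $0<a\le\beta_k\le b<1$, the exact condition is $t\ll1-\alpha$. It holds for every sequence with $\limsup\alpha_k<1$, however it oscillates. It also allows $\alpha_k\to1$, for instance when $t_k=o(1-\alpha_k)$.

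2. Taking $Fx=x-u_0$ gives $x_{k+1}=t_ku_0+(1-t_k)S_kx_k$. The test problem has this form. Thus, when $\limsup\beta_k<1$, the condition $t\ll c$ is also exact for the Halpern–Ishikawa method with $T$ defined on $E$.

3. Besides reflexivity and uniform Gâteaux differentiability, the geometry in (H) is used only to find the fixed point $q$ in Lemma 1.1. The preprint [13] announces the fixed point property for all reflexive spaces. Given that result, Theorem 2.1 holds in every reflexive space with a uniformly Gâteaux differentiable norm. Nothing else here depends on [13].

Next we remove the restriction on $\beta_k$ in uniformly convex spaces.

**Theorem 2.4.** *Let (t) hold, and let $\alpha_k,\beta_k\in[0,1]$ be arbitrary. The following statements are equivalent.*

*(a) For all $E,T,F$ satisfying (H) with $E$ uniformly convex, all $x_1\in E$, and all step sizes $t_k'\in[t_k/3,t_k]$, method (3) converges strongly to the solution of (1).*

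*(b) For all step sizes $t'_k\in[t_k/3,t_k]$, the sequence (9) with $x_1=0$ tends to $0$.*

*(c) $t\ll\sigma$.*

*Proof.* Again, (a) implies (b).

Assume (b). Choose $s_k\in\{-1,1\}$ nearest to $1-2c_k$. Then
$$|1-2c_k-s_k|=2\min\{c_k,1-c_k\}\le4\sigma_k.$$
Put $\pi_1=1$ and $\pi_{k+1}=s_k\pi_k$. Let $x_k^\pm$ be the sequences (9) with step sizes $t_k^\pm=t_k(2\pm\pi_{k+1})/3$. They satisfy
$$\big|\pi_{k+1}x^\pm_{k+1}-\pi_kx^\pm_k-\pi_{k+1}t_k^\pm\big|\le(4\sigma_k+t_k)|x_k^\pm|.$$
Let $\epsilon_m=\sup_{k\ge m}\max\{|x_k^+|,|x_k^-|\}$, which tends to $0$. Sum over $[m,n)$ and use $\pi_{k+1}(t_k^+-t_k^-)=2t_k/3$. This gives
$$\tfrac23\,t[m,n)\le2\epsilon_m\big(2+4\sigma[m,n)+t[m,n)\big),$$
and (c) follows.

Assume (c). Each sequence $t'$ in (a) satisfies (t) and $t'\ll\sigma$. By Lemma 2.3, it suffices to prove (A) when $E$ is uniformly convex.

Consider an orbit with $\sigma[m,n)\ge1$ and loss at most $\delta$. Put
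$$d_k=\|v_k-Ty_k\|,\qquad r_k=\|v_k-Tv_k\|,$$
$$\mu_k=\beta_k(1-\beta_k)+\beta_k\alpha_k(1-\alpha_k),\qquad e_k=\beta_k(1-\beta_k)d_k+\beta_k\alpha_k(1-\alpha_k)r_k.$$
We have $\sigma_k\le\mu_k\le1/2$. After deleting an initial part of the orbit, we may assume that $1\le\mu[m,n)\le2$. Two applications of Lemma 1.3 give
$$\|v_k\|^2-\|v_{k+1}\|^2\ge\beta_k(1-\beta_k)\psi(d_k)+\beta_k\alpha_k(1-\alpha_k)\psi(r_k).$$
By summation and Jensen's inequality,
$$e[m,n)\le\mu[m,n)\,\psi^{-1}(\delta).\tag{22}$$

Let $\rho(x)=\|x-T^2x\|$. Then $\rho(v_k)\le2r_k$. Also $r_k\le d_k+\alpha_kr_k$, so
$$\rho(v_k)\le d_k+(1-\alpha_k)r_k\le2d_k.$$
Thus $\mu_k\rho(v_k)\le2e_k$. By (22), some $i\in[m,n)$ satisfies $\rho(v_i)\le2\psi^{-1}(\delta)$.

Furthermore, $v_{k+1}$ lies within $4e_k$ of one of $v_k$, $Tv_k$, $T^2v_k$. Indeed, if $\beta_k\le1/2$, then $\|v_{k+1}-v_k\|=\beta_kd_k\le2e_k$. If $\beta_k>1/2$, its distance from $\{Tv_k,T^2v_k\}$ is at most
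$$(1-\beta_k)d_k+\min\{\alpha_k,1-\alpha_k\}r_k\le4e_k.$$
The function $\rho$ is $2$-Lipschitz, and $\rho(Tx)\le\rho(x)$. Hence $\rho(v_{k+1})\le\rho(v_k)+8e_k$. With (22), this gives $\rho(v_n)\le18\psi^{-1}(\delta)$, and (A) follows. □

We can now identify the pairs $(\alpha_k,\beta_k)$ that work with every choice of step sizes.

**Corollary 2.5.** *Suppose that $\limsup\beta_k<1$, or restrict (H) to uniformly convex spaces. Method (3) converges to $p_*$ for all problems, all starting points and all step sizes satisfying (t) if and only if there is $N$ such that*
$$\sigma[k,k+N)\ge1\quad\text{for all }k.\tag{23}$$

*Proof.* Under (23), every interval with $\sigma[m,n)\le1$ has length less than $2N$. Thus (t) implies $t\ll\sigma$, and hence $t\ll c$. Theorem 2.1 or Theorem 2.4 applies.

If (23) fails for every $N$, there are disjoint intervals $[m_l,n_l)$ with $2\le n_l-m_l\to\infty$ and $\sigma[m_l,n_l)\le1$. Put $t_k=1/(n_l-m_l)$ on these intervals and $t_k=1/(k+1)$ elsewhere. Then (t) holds, but $t\ll\sigma$ fails. By Theorem 2.4, the test sequence fails to tend to $0$ for some $t_k'\in[t_k/3,t_k]$. □

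Finally, we consider the sequences of mappings that are used in [3, Theorem 2.3] for common fixed points of infinite families.

**Theorem 2.6.** *Assume (H) and (t). Let $W_k$ be nonexpansive mappings on $E$ such that $\operatorname{Fix}(T)\subset\operatorname{Fix}(W_k)$ and $W_k\to T$ uniformly on bounded sets. Suppose that $\limsup\alpha_k<1$, $\limsup\beta_k<1$ and $t\ll\beta$. Then*
$$x_{k+1}=(I-t_kF)\big[(1-\beta_k)x_k+\beta_kW_k((1-\alpha_k)x_k+\alpha_kW_kx_k)\big]$$
*converges strongly to the solution of (1). Given the other assumptions, $t\ll\beta$ is necessary for convergence on all such problems.*

*Proof.* We may assume that $\alpha_k\le\bar a<1$ and $\beta_k\le b<1$. Then $\beta_k$, $c_k$ and $\sigma_k$ are comparable, and necessity follows from Theorem 2.1 with $W_k=T$.

For sufficiency, Lemma 1.4 places the iterates in a ball $B$. Put $\omega_k=\sup_B\|W_k-T\|$, so that $\omega_k\to0$. On $B$, the expression in square brackets differs from $S_kx_k$ by at most $2\beta_k\omega_k$.

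Given $\varepsilon>0$, take $K,\delta$ from the second assertion of Lemma 2.2. Repeat Step 3 of Lemma 2.3 with $V(x)=\|x\|^2$, and with $\delta/2$ in the definition of exceptional blocks. The sequence $U_k$ is still nonincreasing, because $W_k0=0$. The comparison orbit now satisfies
$$\|v_n-x_n\|\le\sum_{i=n_{l-1}}^{n_{l+1}-1}(Mt_i+2\beta_i\omega_i)\to0,$$
since the sums of $\beta_i$ over the blocks are bounded.

For all sufficiently late nonexceptional blocks, this orbit therefore has loss at most $\delta$, and $g(x_{k+1})\le2\varepsilon$ on the block. The count of exceptional blocks is unchanged, so (8) holds. □

**Remark 4.** The smaller step sizes cannot be omitted from Theorem 2.4. For $\alpha_k=0$, $\beta_k=1$ and $t_k=1/(k+1)$, we have $\sigma_k=0$, although Halpern's iteration converges in Hilbert spaces by Wittmann's theorem [18]. We do not know whether $t\ll\sigma$ remains sufficient under (H) when $\limsup\beta_k=1$ and $E$ is not uniformly convex.

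## 3. Numerical examples

Consider the test problem with $\beta_k=1/2$, $t_k=1/(k+1)$ and $x_1=1$. Equation (9) becomes
$$(k+1)x_{k+1}=1+\alpha_k\,kx_k.$$
Table 1 lists five choices of $\alpha_k$, with values rounded from the exact solutions. In the last two rows, $q(k)$ is the largest index less than $k$ at which $\alpha$ vanishes.

**Table 1.** Iterates for the test problem.

| $\alpha_k$ | $x_k$ for $k\ge2$ | $x_{16}$ | $x_{256}$ | $x_{4096}$ | $t\ll c$ |
|---|---|---|---|---|---|
| $1/2$ | $(2-2^{1-k})/k$ | 0.1250 | 0.0078 | 0.0005 | yes |
| $(\sqrt{k+1}-1)/\sqrt k$ | $1/\sqrt k$ | 0.2500 | 0.0625 | 0.0156 | yes |
| $k/(k+1)$ | $(k+1)/(2k)$ | 0.5313 | 0.5020 | 0.5001 | no |
| $0$ at squares, otherwise $1$ | $1-q(k)/k$ | 0.4375 | 0.1211 | 0.0310 | yes |
| $0$ at powers of $2$, otherwise $1$ | $1-q(k)/k$ | 0.5000 | 0.5000 | 0.5000 | no |

None of these choices satisfies $\alpha_k\to0$. By Theorem 2.1, the first, second and fourth give strong convergence for every problem satisfying (H). The fourth shows that $t_k=o(c_k)$ is not necessary. The third and fifth show that $\sum c_k=\infty$ is not sufficient.
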